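# Reducing Meta-Learning to Multi-Task Learning with Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Related bandit tasks can be played side by side (multi-task learning) or one after the other (meta-learning). We show that regret guarantees transfer from the first protocol to the second. We consider any totally bounded family of stochastic tasks with horizon $N$, bounded reward means and variances, and a finite set $\Phi$ of candidate representations. Suppose that up to $T_0$ i.i.d. tasks, drawn from any two representations, can be played side by side with total regret $\rho T_0$. Then any $T\ge T_0\log|\Phi|$ tasks with a common representation can be played in sequence with average regret $O((\rho+\sqrt N)\log N)$, even when an adaptive adversary selects them. For jointly sparse linear bandits in dimension $d$, meta-learning at sparsity $s$ therefore inherits the multi-task rate at sparsity $2s$, in this sense, with $s\log(ed/s)$ times as many tasks. No compatibility or task diversity condition is needed. We give examples showing that the factor $\log|\Phi|$ is necessary up to logarithms in $T$ and $N$, that two representations cannot be replaced by one, and that the reverse reduction fails. The reduction is statistical, and we do not claim computational efficiency.

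## 1 INTRODUCTION

A bandit learner that faces many related tasks can save exploration by learning the features they share. Two protocols have been used to study this. In multi-task learning, $T$ tasks are played concurrently for $N$ rounds. In meta-learning, each task ends before the next one begins. The two protocols are usually analyzed separately, one model at a time.

Cella and Pontil [2021] proposed a different route for linear tasks that share a sparse support. They regard a new task and its predecessors as if they were running in parallel, and obtain a transfer bound by dividing a multi-task bound by the number of tasks. Taken literally this step is not valid, since a concurrent policy may use what it sees in the new task to choose arms in tasks that have already ended. It does raise a basic question: *does a multi-task regret bound imply a meta-learning bound with the same rate?*

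**Research Objectives and Challenges.** We answer this question for general stochastic tasks, treating the multi-task policy as a black box. The natural idea is to surround the real task with simulated ones. Three difficulties arise. First, the simulation requires the task distribution, which is unknown and may change adversarially. Second, learning about the representation must not itself cost much regret. Third, a direct comparison of the simulated and real experiments charges regret of order $N$ whenever the simulation fails. This is too much when the target rate is $\sqrt N$.

**Previous Work.** Concurrent representation learning in linear bandits was studied by Yang et al. [2021], Hu et al. [2021] and Cella et al. [2023]. For sequential tasks, Qin et al. [2022] assume task diversity. Duong et al. [2024, 2026] remove this assumption for ellipsoidal action sets, with a term of order $(TN)^{2/3}$ in the regret. They identify deciding when to explore the representation as the additional difficulty of the sequential protocol. Reductions between the two problems are known in supervised learning [Aliakbarpour et al., 2024, Wang et al., 2025], where stored samples can be reused. We know of no general regret reduction under bandit feedback.

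Our analysis trades regret against information, as in Russo and Van Roy [2016]. Converting such a trade-off into a worst-case policy is an established technique [Lattimore and György, 2021, Foster et al., 2022, Xu and Zeevi, 2023]. The closest works are Chen and Rakhlin [2025] and Liu et al. [2025], who treat an adversary confined to one of finitely many model classes. Our Lemma 4 is a version of their upper bounds. Chen and Rakhlin also prove lower bounds, for learners that make one decision at a time. Here a decision is a policy for a whole task, so those bounds do not cover interleaved tasks. Our main step is to derive the trade-off from the existence of a good concurrent policy.

**Contributions and Organization.** Section 3 analyzes one real task placed among simulated ones. Section 4 proves a regret–information inequality (Theorem 1) and the reduction (Theorem 2). These assume a multi-task guarantee for pairs of representations, and the reduction also assumes finitely many representations with totally bounded task sets. Section 5 derives bounds on the meta-learning and transfer regrets. For jointly $s$-sparse linear tasks, with $L=s\log(ed/s)$, the first bound reads

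$$\vec R_s(T,N)\le C\log N\,\Big(L\,\overline R_{2s}\big(\lceil T/L\rceil,N\big)+T\sqrt N\Big),\tag{1}$$

where $\vec R$ and $\overline R$ are the minimax meta-learning and multi-task regrets, and subscripts denote sparsity. Section 6 gives three examples that mark the limits of the reduction. In one of them multi-task learning is polynomially harder than meta-learning.

## 2 PRELIMINARIES

Throughout, $C$ denotes an absolute constant, $N\ge2$, and $H=\lfloor N/2\rfloor$, so that $2H\le N\le3H$. All spaces are standard Borel and all maps are assumed measurable.

### 2.1 STOCHASTIC BANDIT TASKS

In each round, a task $m$ draws a decision set $\mathcal K$ from a fixed law. The policy picks an arm $x\in\mathcal K$. The task then draws feedback, whose law depends only on $(m,\mathcal K,x)$. The feedback includes a reward with mean $f_m(\mathcal K,x)\in[-1,1]$ and variance at most one. This covers linear and nonlinear contextual bandits. It also covers episodic reinforcement learning with normalized returns, where arms are policies and the feedback is a trajectory.

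Let $f_m^*(\mathcal K)=\sup_{x\in\mathcal K}f_m(\mathcal K,x)$ and $v_m=\mathbb E f_m^*(\mathcal K)$. The regret of a round is $f^*_m(\mathcal K)-f_m(\mathcal K,x)\in[0,2]$. Write $R(u)$ and $G(u)$ for the regret and reward accumulated in $u$ rounds. Under any policy,

$$Z(u)=G(u)+R(u)-uv_m\tag{2}$$

is a martingale whose increments have conditional variance at most $2$.

### 2.2 SHARED REPRESENTATIONS AND TRANSFER LEARNING

Each representation $\phi\in\Phi$ specifies a known set $\mathcal M_\phi$ of tasks. The distance between two tasks is the sum of three terms: the total variation (TV) distance between their decision set laws, the largest TV distance between their feedback laws, and the largest difference between their mean rewards.

**Assumption A** (Regular Family). *The set $\Phi$ is finite and every $\mathcal M_\phi$ is totally bounded.*

No covering number of $\mathcal M_\phi$ enters our bounds. The main example is joint sparsity. There $\Phi$ consists of the subsets $J\subseteq[d]$ of size $s$, and $\mathcal M_J$ contains tasks with $f_m(\mathcal K,x)=x^\top w$ and $w$ supported on $J$. Assumption A holds, for instance, with standard Gaussian noise, bounded arms and weights, and finitely many possible decision set laws. These laws are otherwise arbitrary.

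In the **multi-task** protocol, the learner sees the decision sets of all tasks in each round and picks one arm per task. Let $\overline R(T,N)$ be the minimax expected total regret when all tasks lie in one unknown $\mathcal M_\phi$, maximized over the number of tasks up to $T$.

In the **meta-learning** protocol, an adversary fixes $\phi$ and then selects $m_1,\dots,m_T\in\mathcal M_\phi$, each after seeing the history of the earlier tasks. Let $\vec R(T,N)$ be the minimax expected total regret.

We write $\overline R^{(2)}$ and $\vec R^{(2)}$ when the sets $\mathcal M_\phi$ are replaced by the unions $\mathcal M_\phi\cup\mathcal M_{\phi'}$. Under joint sparsity such a union is jointly $2s$-sparse.

Our hypothesis allows more freedom than the multi-task protocol. A *scheduler* plays $n$ tasks for $H$ rounds each, and interleaves their moves in any adaptive order. A move either reveals a decision set or pulls an arm. A multi-task policy stopped after round $H$ is a scheduler. We also allow known costs $c_\phi:\mathcal M_\phi\to[0,\infty)$, with $c_\phi=\infty$ outside $\mathcal M_\phi$. For example, $c_\phi(m)$ may be the regret on $m$ of an oracle that knows $\phi$. On a first reading one may take $c_\phi=0$ on $\mathcal M_\phi$.

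**Assumption B** (Multi-Task Guarantee). *There are $B>0$ and an integer $T_0\ge1$ such that, for each $n\le T_0$, some scheduler $\mathsf A_n$ has the following property. For all $\phi,\phi'$ and every finitely supported law $\mu$ on $\mathcal M_\phi\cup\mathcal M_{\phi'}$, its expected total regret on $n$ i.i.d. tasks from $\mu$ is at most*

$$B+n\,\mathbb E_{m\sim\mu}\min\{c_\phi(m),c_{\phi'}(m)\}.$$

## 3 ONE REAL TASK AMONG SIMULATED ONES

A *prior* $\nu$ is a finitely supported law on pairs $(\phi,m)$ with $m\in\mathcal M_\phi$. Let $\mu_\phi$ be the law of $m$ given $\phi$, and let $\bar\mu$ be its marginal law. Put $\bar c_\phi=\mathbb E_{\mu_\phi}c_\phi$ and $\bar c=\mathbb E_\nu c_\phi(m)$.

The *record* of a run consists of the learner's internal randomness and the histories $Y_1,\dots,Y_n$ of its tasks. Let $p_m(Y)$ be the product of the densities, under $m$, of the decision sets and feedbacks in $Y$. Put $p_\mu=\sum_m\mu(m)p_m$. If the tasks are drawn independently from $\mu_1,\dots,\mu_n$, the record has density

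$$\prod_{i=1}^n p_{\mu_i}(Y_i)\tag{3}$$

with respect to a measure that does not depend on these laws. This remains true under adaptive interleaving and stopping, although the histories are then dependent.

**Lemma 1** (Comparison Under Interleaving). *Consider any procedure that interleaves $n$ tasks and stops within a bounded number of moves. Let $\overline{\mathbb P}$ and $\mathbb P$ be the laws of its record for i.i.d. tasks from $\bar\mu$ and from $\mu\ll\bar\mu$. With $\lambda=p_\mu/p_{\bar\mu}$,*

$$\mathrm{TV}(\mathbb P,\overline{\mathbb P})^2\le8\sum_{i=1}^n\overline{\mathbb E}\big(\sqrt{\lambda(Y_i)}-1\big)^2 .$$

The next construction adapts the embedding step of direct-sum arguments, such as the lower bound of Yang et al. [2021].

**Definition 1** (Companion Policy). *The single-task policy $\pi_n$ draws $\phi'$ from the prior and simulates $n-1$ i.i.d. tasks from $\mu_{\phi'}$. It places the real task in a uniformly random slot and runs $\mathsf A_n$.*

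For a policy $\pi$ with horizon $H$, let $\kappa_\pi(m)$ be the upper quartile of its regret on $m$, that is, the least $r\ge0$ with $\mathbb P(R(H)>r)\le1/4$.

Let $\mathbb P_0$ be the joint law of $\phi'$ and the record of $\mathsf A_n$, when $\phi'$ is drawn from the prior and all $n$ tasks are i.i.d. from $\mu_{\phi'}$. Define $\mathbb P_{\phi,\varepsilon}$ in the same way, with tasks from $(1-\varepsilon)\mu_{\phi'}+\varepsilon\mu_\phi$. From now on, $\delta=1/144$.

**Lemma 2** (Regret with Simulated Companions). *Let Assumption B hold, let $n\le T_0$, and let $\phi$ have positive prior mass. If $0<\varepsilon\le\delta$ and $\mathrm{TV}(\mathbb P_0,\mathbb P_{\phi,\varepsilon})\le8\delta$, then*

$$\mathbb E_{m\sim\mu_\phi}\kappa_{\pi_n}(m)\le\frac{172}{\varepsilon}\Big(\frac Bn+\bar c\Big)+19\,\bar c_\phi .$$

The right side contains no term of order $N$. We will choose $\varepsilon$ separately for each $\phi$, taking it smaller when $\phi$ is easier to detect. Both lemmas are proved in Appendix A.

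## 4 THE META-LEARNING POLICY

We first pass from a quartile to an expectation. Arora et al. [2021] used the median of independent copies to boost a bandit policy. We need a version that does not know the regret level.

**Lemma 3.** *Let $k$ be the least odd integer with $k\ge8\log N$. For every policy $\pi$ with horizon $H$, there is a policy with horizon $N$ whose expected regret on every task $m$ is at most $2k\,\kappa_\pi(m)+13k\sqrt N$.*

For a single-task policy $\pi$ with horizon $N$, let $r_\nu(\pi)$ be its expected regret when $(\phi,m)\sim\nu$. Let $I_\nu(\pi)$ be the mutual information between $\phi$ and its record. The following inequality is the core of the paper.

**Theorem 1** (Regret–Information Inequality). *Under Assumption B, for every prior $\nu$ there is a single-task policy $\pi$ with*

$$r_\nu(\pi)\le C\log N\,\Big(\bar c+\sqrt N+\frac B{T_0}+B\,I_\nu(\pi)\Big).$$

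The proof compares the scheduler with the optimal Bayesian regret $r^*$. We choose $n$ of order $kB/r^*$ and simulate $\mathsf A_n$, stopping it when its observed losses become too large. This costs $O(r^*)$ on the real task. If the run revealed much less than $1/n$ nats about $\phi$, Lemmas 1–3 would produce a policy with regret below $r^*$. That is impossible, so the run gains information at a price of $O(kB)$ per nat.

The next lemma converts this inequality into a worst-case guarantee, following Chen and Rakhlin [2025] and Liu et al. [2025]. A *strategy* is a single-task policy $\pi$ together with a map from its record $Y$ to a distribution $\xi(\cdot\mid Y)$ on $\Phi$.

**Lemma 4.** *Let Assumption A hold, and let $\gamma>0$ and $a_\phi(m)\ge0$. Suppose every prior admits a policy with $r_\nu(\pi)\le\mathbb E_\nu a_\phi(m)+\gamma I_\nu(\pi)$. Then for every positive distribution $q$ on $\Phi$ there is a finite mixture of strategies, measurable in $q$, such that*

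$$\mathbb E_m\Big[R(N)-\gamma\log\frac{\xi(\phi\mid Y)}{q(\phi)}\Big]\le a_\phi(m)+1\qquad\text{for all }\phi\in\Phi,\ m\in\mathcal M_\phi .\tag{4}$$

By Theorem 1, the lemma applies with $\gamma=CB\log N$ and $a_\phi(m)=C\log N\,(c_\phi(m)+\sqrt N+B/T_0)$.

> **Algorithm 1** Meta-Learning from a Multi-Task Guarantee
>
> Let $q_1$ be uniform on $\Phi$. For $t=1,2,\dots$:
> 1. Draw $(\pi,\xi)$ from a mixture satisfying (4) with $q=q_t$.
> 2. Run $\pi$ on task $t$ and observe its record $Y_t$.
> 3. Set $q_{t+1}=\xi(\cdot\mid Y_t)$.

**Theorem 2** (Reduction). *Let Assumptions A and B hold. For every $T$, every $\phi\in\Phi$ and all adaptively chosen $m_1,\dots,m_T\in\mathcal M_\phi$, the expected total regret of Algorithm 1 is at most*

$$C\log N\,\Big(\mathbb E\sum_{t=1}^Tc_\phi(m_t)+T\sqrt N+B\Big(\frac T{T_0}+\log|\Phi|\Big)\Big).$$

*Proof.* Apply (4) conditionally on the past and on $m_t$, and sum over $t$. The logarithms telescope to $\log(q_{T+1}(\phi)/q_1(\phi))\le\log|\Phi|$. □

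The other proofs of this section are in Appendix B.

**Result Discussion.** The hypothesis concerns i.i.d. tasks and a learner that controls the schedule. The conclusion concerns adversarial tasks that cannot be revisited. Only the shared cost $B$ is multiplied by $\log|\Phi|$. Misspecification is covered by letting every $\mathcal M_\phi$ contain all tasks and letting $c_\phi(m)$ charge for a poor fit.

**Remark 1.** *Suppose each task arrives with one of countably many labels, such as its action set. Since (4) is solved anew for each task, Assumptions A and B need only hold among tasks with the same label, with common $\Phi$, $B$ and $T_0$. Multi-task guarantees for a common action set thus yield meta-learning guarantees for changing action sets.*

## 5 MULTI-TASK AND META-LEARNING

In this section Assumption A holds, $c_\phi=0$ on $\mathcal M_\phi$, and $L$ is any number with $L\ge\max\{1,\log|\Phi|\}$. For every $T_0$, Assumption B then holds with any $B>\overline R^{(2)}(T_0,N)$.

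### 5.1 BOUNDING THE META-LEARNING REGRET

Taking $T_0=\lceil T/L\rceil$ in Theorem 2 gives the following bound, of which (1) is a special case.

**Corollary 1.** *For all $T\ge1$,*

$$\vec R(T,N)\le C\log N\,\Big(L\,\overline R^{(2)}\big(\lceil T/L\rceil,N\big)+T\sqrt N\Big).$$

**Result Discussion.** Suppose that $\overline R^{(2)}(T,N)\le(aT+bT^\alpha)\sqrt N$ for all $T$, with $a\ge1$ and $\alpha\in[0,1]$. Then, for $T\ge L$,

$$\vec R(T,N)\le C\,(aT+bL^{1-\alpha}T^\alpha)\sqrt N\log N .$$

The exponents of $T$ and $N$ are unchanged, and the term linear in $T$ loses only $O(\log N)$. This holds for each family of decision sets separately, so any geometry that helps multi-task learning also helps meta-learning.

### 5.2 BOUNDING THE TRANSFER REGRET

Suppose now that tasks are i.i.d. from an unknown law on some $\mathcal M_\phi$. The transfer regret is the expected regret on a new task after $T$ training tasks.

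**Corollary 2.** *If $T\ge LT_0$, there is a learner whose transfer regret is at most*

$$C\log N\,\Big(\frac{\overline R^{(2)}(T_0,N)}{T_0}+\sqrt N\Big).$$

*Proof.* Run Algorithm 1 on the training tasks. On the new task, reuse the single-task policy selected at a uniformly random index. Each of these policies was selected independently of the task on which it ran. The transfer regret therefore equals the expected average training regret, which Theorem 2 bounds. □

This is a valid form of the division step proposed by Cella and Pontil [2021].

**Remark 2.** *The particular rates stated in that paper, $\widetilde O(s\sqrt{TN})$ and $\widetilde O(s\sqrt{N/T})$, cannot hold with constants independent of $T$. Take $N\ge d$, two independent arms uniform on $\{\pm d^{-1/2}\}^d$, standard Gaussian noise, and weights $\pm\frac12\sqrt{d/N}\,e_1$ with independent uniform signs. The other tasks are independent of a given task's sign. The two signs give records with Kullback–Leibler divergence at most $1/2$, hence TV distance at most $1/2$. In each round, with probability $1/2$ the arms have gap $1/\sqrt N$, and the worse arm is then chosen with probability at least $1/4$. Every task thus costs at least $\sqrt N/8$ in either protocol. For families containing this example, the additive terms in Corollaries 1 and 2 can be absorbed into the constant.*

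### 5.3 LOWER BOUNDS FROM A SINGLE TASK

Cella and Pontil also question whether single-task arguments can give lower bounds for related tasks. Theorem 1 supplies such an argument. For $t>0$, define

$$\Gamma(t)=\inf_{\gamma>0}\Big\{\gamma+t\,\sup_\nu\inf_\pi\big[r_\nu(\pi)-\gamma I_\nu(\pi)\big]\Big\}.$$

This quantity involves only one task.

**Corollary 3.** *For all $T\ge1$,*

$$\overline R^{(2)}(T,N)\ge\frac{\Gamma(T)}{C\log N}-T\sqrt N,\qquad \vec R(T,N)\le L\,\Gamma(T/L)+T.$$

*Proof.* The first inequality is Theorem 1 with $T_0=T$. For the second, fix $\gamma$ and apply Lemma 4 with any constant $a_\phi$ exceeding the supremum in the definition of $\Gamma$. That supremum is nonnegative, as point-mass priors show. Telescope as in Theorem 2 and take infima. □

## 6 LIMITS OF THE REDUCTION

We first show that the factor $\log|\Phi|$ is necessary up to logarithms in $T$ and $N$. This is so even when all tasks have the same sparse weight vector.

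**Theorem 3** (Necessity of the Overhead). *Let $s$ divide $T$ and let $N\ge s^2\log_2(TN)$. There is a finite family of noiseless, jointly $s$-sparse linear tasks with binary weights and $\log|\Phi|\le s\log(TN)$ such that*

$$\vec R(T,N)\ge\frac{TN}8,\qquad\overline R^{(2)}(T,N)+T\sqrt N\le\frac{11\,TN}{s}.$$

*Proof.* Let $K$ be the largest power of two with $K\le TN/s$. Index the coordinates by $[s]\times[K]$. For $\phi\in[K]^s$, set $w_\phi=\sum_\ell e_{\ell,\phi_\ell}$. The set $\mathcal M_\phi$ contains one task for each level $\ell\in[s]$, with weights $w_\phi$ and two kinds of arms:

- The *guesses* are $e_{\ell,a}$ for $a\in[K]$. The correct guess pays $1$ and the others pay $0$.
- The *reading arms* are indexed by $\ell'<\ell$ and $b\le\log_2K$. Each is $-\sum_a e_{\ell',a}$, summed over those $a$ for which bit $b$ of $a-1$ equals one. It reveals one bit of $\phi_{\ell'}$.

For the lower bound, draw $\phi$ uniformly and present the levels in increasing order, $T/s$ times each. When level $\ell$ starts, $\phi_\ell$ is independent of the past. With probability at least $1/2$, the first $K/2$ rounds of that level contain no correct guess. The total regret is at least $sK/4\ge TN/8$.

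For the upper bound, the tasks have at most two weight vectors. A task that receives reward $1$ is *solved* and repeats its arm. One task of the highest level $\ell_1$ reads all its lower coordinates. Every task of a lower level then tries the value read for its level. Those that fail have the other weight vector. Repeat this step among them, with highest level $\ell_2$. The two steps take at most $2s\log_2K$ rounds and cost at most $4Ts\log_2K$.

All unsolved tasks now have level $\ell_1$ or $\ell_2$. They form at most three groups, each with a common level and correct guess. An unsolved task next tries any guess that has succeeded at its level and that it has not yet tried. If there is none, it guesses uniformly. Each group makes at most $K$ random guesses in expectation up to its first success. The rounds of first success add at most $T$ guesses, and trying known winners adds at most $2T$. The total regret is at most $3K+7Ts\log_2K\le10TN/s$. Finally, $T\sqrt N\le TN/s$. □

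The other two limits are proved in Appendix C.

**Theorem 4.**

*(a) (Pairs are necessary.) Let $T$ be even and $N=T^4$. There is a finite family of noiseless multi-armed tasks with $|\Phi|=N$ such that*

$$\overline R(T,N)+T\sqrt N\le5N^{3/4},\qquad\vec R(T,N)\ge N/4 .$$

*(b) (There is no converse.) Let $N$ be sufficiently large and $T\le\sqrt N$. There is a family of jointly $1$-sparse linear tasks with weights $\pm e_j$, one fixed action set, Gaussian noise and $\log|\Phi|=O(\log N)$ such that*

$$\vec R^{(2)}(T,N)+T\sqrt N\le CN,\qquad\overline R(T,N)\ge\frac{N\sqrt T}{C\log^2N}.$$

**Result Discussion.** In part (b), one long look at a single task reveals the shared feature. A meta-learner pays for that look once. A multi-task learner incurs regret on every task while it gathers the same information.

## 7 CONCLUSIONS

Under Assumption A, a multi-task guarantee for pairs of representations yields a meta-learning guarantee against adaptive task sequences. The losses are a factor $O(\log N)$, an additive $\sqrt N$ per task, and a factor $\log|\Phi|$ on the shared cost. The last factor is $s\log(ed/s)$ for shared supports. It is much larger for discretized low-rank representations, where it grows linearly with $d$.

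Two questions remain open. One is whether the reduction can be made computationally efficient for useful families. The other is whether a converse holds for jointly sparse tasks whose weights range over a full ball, a case that Theorem 4(b) does not cover.

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

R. Arora, T. V. Marinov, and M. Mohri. Corralling stochastic bandit algorithms. In *AISTATS*, 2021.

L. Cella and M. Pontil. Multi-task and meta-learning with sparse linear bandits. In *UAI*, 2021.

L. Cella, K. Lounici, G. Pacreau, and M. Pontil. Multi-task representation learning with stochastic linear bandits. In *AISTATS*, 2023.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. *arXiv:2501.14928*, 2025.

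T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. In *NeurIPS*, 2024.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. *arXiv:2612.02637*, 2026.

D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. In *ICML*, 2021.

T. Lattimore and A. György. Mirror descent and the information ratio. In *COLT*, 2021.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. *arXiv:2502.05974*, 2025.

Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. *IEEE Open Journal of Control Systems*, 1:41–56, 2022.

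D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

Z. Wang, C. Zhang, and R. Korlakai Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. *arXiv:2511.01847*, 2025.

Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. In *ICML*, 2023.

J. Yang, W. Hu, J. D. Lee, and S. S. Du. Impact of representation learning in linear bandits. In *ICLR*, 2021.

## A PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Write $\lambda_i=\lambda(Y_i)$ and $h=\sum_i\overline{\mathbb E}(\sqrt{\lambda_i}-1)^2$. By (3), the density $d\mathbb P/d\overline{\mathbb P}$ is $\Lambda=\prod_i\lambda_i$. Also $\overline{\mathbb E}\lambda_i=1$, since $\lambda_i$ is the density obtained by changing the law of task $i$ alone.

Put $\tilde\lambda_i=(1+\lambda_i)/2$. Then $\tilde\Lambda=\prod_i\tilde\lambda_i$ is the density for tasks drawn from $(\mu+\bar\mu)/2$. Using $x-1-\log x\le(x-1)^2/x$ and $(\sqrt x+1)^2\le2(1+x)$,

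$$\overline{\mathbb E}[-\log\tilde\Lambda]=\sum_i\overline{\mathbb E}[\tilde\lambda_i-1-\log\tilde\lambda_i]\le\sum_i\overline{\mathbb E}\frac{(\lambda_i-1)^2}{2(1+\lambda_i)}\le h .$$

Pinsker's inequality gives $\overline{\mathbb E}(1-\tilde\Lambda)_+\le\sqrt{h/2}$.

Let $\theta_i=(\lambda_i-1)^2/(\lambda_i+1)^2\in[0,1]$. We have $\lambda_i=\tilde\lambda_i^2(1-\theta_i)$ and $\theta_i\le2(\sqrt{\lambda_i}-1)^2$. Hence

$$(1-\Lambda)_+\le2(1-\tilde\Lambda)_++\sum_i\theta_i .$$

Taking expectations gives $\mathrm{TV}\le\min\{1,\sqrt{2h}+2h\}\le\sqrt{8h}$. □

*Proof of Lemma 2.* Put $B'=B+n\bar c$ and $\kappa=\kappa_{\pi_n}$.

**A bound for every task.** Fix $m\in\mathcal M_\phi$. Let each slot independently contain $m$ with probability $1/n$, and otherwise a draw from $\mu_{\phi'}$. By Assumption B, averaged over $\phi'$, the expected total regret is at most $B'+c_\phi(m)$. With probability at least $1/e$, exactly one slot takes the first option. Conditionally on this event, the experiment is $\pi_n$ run on $m$. Regret is nonnegative, so Markov's inequality gives

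$$\kappa(m)\le4e\,(B'+c_\phi(m)).\tag{5}$$

**Few tasks notice the change of companions.** Generate $\mathbb P_{\phi,\varepsilon}$ using independent marks $\chi_1,\dots,\chi_n$. With probability $\varepsilon$, the mark $\chi_i$ is a draw from $\mu_\phi$, and this task fills slot $i$. Otherwise $\chi_i$ is blank, and the slot is filled from $\mu_{\phi'}$. Unlabeled expectations below refer to this experiment.

By (3), $d\mathbb P_0/d\mathbb P_{\phi,\varepsilon}=\Lambda=\prod_j\lambda_j$, where now

$$\lambda_j=\frac{p_{\mu_{\phi'}}(Y_j)}{(1-\varepsilon)p_{\mu_{\phi'}}(Y_j)+\varepsilon p_{\mu_\phi}(Y_j)}\le\frac1{1-\varepsilon}.$$

Let $U=(1-\Lambda)_+\in[0,1]$. By hypothesis, $\mathrm{Var}\,U\le\mathbb EU\le8\delta$. For $m$ in the support of $\mu_\phi$, set

$$g(m)=\frac1n\sum_{i=1}^n\big(\mathbb E[U\mid\chi_i=m]-\mathbb EU\big).$$

The marks are independent, so Bessel's inequality gives $\sum_i\mathrm{Var}(\mathbb E[U\mid\chi_i])\le\mathrm{Var}\,U$. By Jensen's inequality, $n\varepsilon\,\mathbb E_{\mu_\phi}g^2\le8\delta$. Call $m$ *exceptional* if $g(m)>1/16$. Then

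$$\mu_\phi(\text{exceptional tasks})\le\frac{256\cdot8\delta}{n\varepsilon}\le\frac{15}{n\varepsilon}.\tag{6}$$

**A bound for the other tasks.** Consider two experiments in which $m$ occupies a uniformly random slot $i$. In the first, the other slots are filled from $\mu_{\phi'}$. This is $\pi_n$ run on $m$. In the second they are filled from the mixture, which amounts to conditioning on $\chi_i=m$.

On $(\phi',i,\text{record})$, the density of the first experiment with respect to the second is $\prod_{j\ne i}\lambda_j\ge(1-\varepsilon)\Lambda$. If $m$ is not exceptional, their TV distance is therefore at most

$$\varepsilon+\mathbb EU+g(m)\le9\delta+\tfrac1{16}=\tfrac18 .$$

Let $\rho(m)$ be the expected regret of slot $i$ in the second experiment. There the regret exceeds $8\rho(m)$ with probability at most $1/8$. Hence $\kappa(m)\le8\rho(m)$ for every task that is not exceptional.

The marked slots contribute $n\varepsilon\,\mathbb E_{\mu_\phi}\rho$ to the expected total regret under $\mathbb P_{\phi,\varepsilon}$. By Assumption B, that total is at most $B'+n\varepsilon\bar c_\phi$. Combining this with (5) and (6),

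$$\mathbb E_{\mu_\phi}\kappa\le8\Big(\frac{B'}{n\varepsilon}+\bar c_\phi\Big)+4e\Big(\frac{15B'}{n\varepsilon}+\bar c_\phi\Big)\le\frac{172B'}{n\varepsilon}+19\bar c_\phi .\qquad\square$$

## B PROOFS OF LEMMA 3, THEOREM 1 AND LEMMA 4

*Proof of Lemma 3.* Keep $k$ independent copies of $\pi$. Let $u_i$ be the number of rounds played so far by copy $i$, and define its lag as

$$\max\{G_j(u_i):u_j\ge u_i\}-G_i(u_i).$$

Before each round, shortlist the $(k+1)/2$ copies with the smallest lags. Give the round to the shortlisted copy with the smallest $u_i$. Since $k\ge7$, this copy has $4u_i<N\le3H$, so it has not exhausted its horizon.

For the analysis, draw $k$ independent complete runs in advance and reveal them as they are played. Write $\kappa=\kappa_\pi(m)$, and call copy $i$ *good* if $R_i(H)\le\kappa$. By Hoeffding's inequality, a majority of the copies are good except with probability $e^{-k/8}\le1/N$.

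Let $\zeta$ be the largest value of $|Z_i(u)|$ over all copies and all rounds actually played. In real time each $Z_i(u_i)$ is a martingale, and the counters $u_i$ sum to $N$ at the end. Doob's inequality, summed over copies, gives $\mathbb E\zeta^2\le8N$.

Suppose a majority of the copies are good. By (2), every good copy has lag at most $\kappa+2\zeta$. The same then holds for every shortlisted copy. The shortlist also contains a good copy $j$. The selected copy $i$ has $u_i\le u_j$, so

$$G_i(u_i)\ge G_j(u_i)-\kappa-2\zeta .$$

By (2) again, $R_i(u_i)\le2\kappa+4\zeta$ whenever copy $i$ is selected. Each copy therefore ends with regret at most $2\kappa+4\zeta+2$. Without a good majority the regret is at most $2N$. The expected total is at most

$$k\big(2\kappa+4\sqrt{8N}+2\big)+2\le2k\kappa+13k\sqrt N.\qquad\square$$

*Proof of Theorem 1.* Let $r^*=\inf_\pi r_\nu(\pi)$ and $C_0=10^5$. Take $k\le11\log N$ as in Lemma 3. We may assume that

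$$r^*>C_0k\,\big(\bar c+\sqrt N+B/T_0\big),\tag{7}$$

since otherwise a nearly Bayes-optimal policy proves the claim. Fix $\pi^*$ with $r_\nu(\pi^*)\le2r^*$.

Running $\mathsf A_1$ up to three times shows that $r^*\le3(B+\bar c)$. With (7), this gives $r^*\le6B$. Set $n=\lceil C_0kB/r^*\rceil$. Then

$$n\le T_0,\qquad n\le2C_0kB/r^*,\qquad B+n\bar c\le nr^*.\tag{8}$$

**Step 1: a monitored run.** Given tasks $m_1,\dots,m_n$, first run $\pi^*$ independently on each for $H$ rounds. Let $\hat v_i$ be the average reward of this pilot on task $i$. Then run $\mathsf A_n$ on fresh rounds, without giving it the pilot data. With $u_i$, $G_i$, $R_i$ and $Z_i$ referring to this second phase, track

$$X=\sum_{i=1}^n\big(u_i\hat v_i-G_i(u_i)\big).$$

Raise an *alarm* and stop as soon as $X>4nr^*/\delta$.

For the analysis, let $\mathsf A_n$ continue after an alarm. By (2), at all times

$$\Big|X-\sum_iR_i(u_i)\Big|\le D:=\sum_i\Big(H|\hat v_i-v_{m_i}|+\max_{u\le H}|Z_i(u)|\Big).$$

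Suppose each task has marginal law $\bar\mu$. Applying (2) to the pilot gives $\mathbb E\,H|\hat v_i-v_{m_i}|\le2r^*+\sqrt N$. Given all the tasks, the scheduler acts on task $i$ as a randomized single-task policy. Doob's inequality thus gives $\mathbb E\max_u|Z_i(u)|\le2\sqrt N$. By (7), $\mathbb ED\le3nr^*$.

This has two consequences. The second-phase regret up to the stop is at most $4nr^*/\delta+D+2$. Moreover, when the tasks are drawn as in $\mathbb P_0$, Assumption B, (8) and Markov's inequality give

$$\mathbb P_0(\text{alarm})\le\frac{nr^*+3nr^*}{4nr^*/\delta}=\delta .\tag{9}$$

**Step 2: an exploration policy.** Define $\pi$ as follows. Simulate $n-1$ i.i.d. tasks from $\bar\mu$, place the real task in a uniformly random slot, and perform the monitored run. This uses at most $2H\le N$ real rounds. Complete any pending round, and restart $\pi^*$ for the remaining rounds.

Under the prior, all $n$ tasks are i.i.d. from $\bar\mu$. The real slot therefore bears a $1/n$ share of the expected second-phase regret. Adding the pilot, the pending round and the restart,

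$$r_\nu(\pi)\le2r^*+(576r^*+3r^*+2)+2+2r^*\le584\,r^*.\tag{10}$$

Let $\overline{\mathbb P}$ be the law of the monitored record for i.i.d. tasks from $\bar\mu$, and let $Y_i$ be its histories. Put $\lambda_\phi=p_{\mu_\phi}/p_{\bar\mu}$ and

$$h_\phi=\frac1n\sum_{i=1}^n\overline{\mathbb E}\big(\sqrt{\lambda_\phi(Y_i)}-1\big)^2 .$$

Given $\phi$ and the real slot $i$, the monitored record has density $\lambda_\phi(Y_i)$ with respect to $\overline{\mathbb P}$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so data processing gives

$$I_\nu(\pi)\ge\mathbb E_\nu h_\phi .\tag{11}$$

**Step 3: the policy is informative.** Suppose, for a contradiction, that $n\,\mathbb E_\nu h_\phi\le\delta^2$. For each $\phi$ of positive prior mass, define

$$\varepsilon_\phi=\frac{\delta^2}{\delta+nh_\phi}.$$

Then $\varepsilon_\phi\le\delta$, $\;n\varepsilon_\phi h_\phi\le\delta^2$, and $\mathbb E_\nu[1/\varepsilon_\phi]\le145$.

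Fix $\phi$. Compare the monitored runs with tasks from $\mu_{\phi'}$ and from $(1-\varepsilon_\phi)\mu_{\phi'}+\varepsilon_\phi\mu_\phi$. Apply Lemma 1 to each, with reference $\overline{\mathbb P}$, and use the convexity of $(\sqrt x-1)^2$. After averaging over $\phi'$, their TV distance is at most

$$\mathbb E_{\phi'}\Big[\sqrt{8nh_{\phi'}}+\sqrt{8(nh_{\phi'}+\delta^2)}\Big]\le(\sqrt8+4)\delta\le7\delta .$$

When there is no alarm, the monitored record contains the complete record of $\mathsf A_n$. For every event $E$ determined by $\phi'$ and that complete record, (9) gives

$$\mathbb P_0(E)\le\mathbb P_0(E,\text{ no alarm})+\delta\le\mathbb P_{\phi,\varepsilon_\phi}(E)+8\delta .$$

Lemma 2 therefore applies to every $\phi$. Averaging over the prior,

$$\mathbb E_\nu\kappa_{\pi_n}(m)\le172\cdot145\,(B/n+\bar c)+19\bar c\le25000\,(B/n+\bar c).$$

By Lemma 3, the choice of $n$ and (7), some policy has Bayesian regret at most

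$$\frac{C_0kB}{2n}+\frac{C_0k\bar c}{2}+13k\sqrt N<\frac{r^*}2+\frac{r^*}2 .$$

This contradicts the definition of $r^*$.

Hence (11) and (8) give $I_\nu(\pi)>\delta^2/n\ge\delta^2r^*/(2C_0kB)$. Together with (10), this yields $r_\nu(\pi)\le CkB\,I_\nu(\pi)$. □

*Proof of Lemma 4.* Choose $\eta\in(0,1)$ with $-\gamma\log(1-\eta)\le1/4$, and consider only strategies with $\xi\ge\eta q$. Define the loss of a strategy at $(\phi,m)$ as the left side of (4) minus $a_\phi(m)$.

Given a prior $\nu$, take the policy in the hypothesis and put $\xi=(1-\eta)\nu(\cdot\mid Y)+\eta q$. With $\nu_\Phi$ the marginal law of $\phi$,

$$\mathbb E_\nu\log\frac{\xi(\phi\mid Y)}{q(\phi)}\ge\log(1-\eta)+I_\nu(\pi)+\mathrm{KL}(\nu_\Phi\,\|\,q).$$

The average loss under $\nu$ is thus at most $1/4$. For any finite set of pairs $(\phi,m)$, the finite-dimensional minimax theorem now gives a finite mixture with loss at most $1/2$ on each pair.

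For fixed $q$ the logarithm in (4) is bounded. By coupling, the left side of (4) is Lipschitz in $m$, uniformly over strategies. Using Assumption A, partition each $\mathcal M_\phi$ into finitely many cells on which it varies by at most $1/8$. From each cell choose a task whose value of $a_\phi$ is within $1/8$ of the infimum over the cell. The mixture for this finite set has loss at most $3/4$ on every pair.

The same mixture has loss at most $1$ when $q$ is replaced by a sufficiently close distribution. Countably many such neighborhoods cover all positive distributions, which gives a measurable choice. □

## C PROOF OF THEOREM 4

*Part (a).* Let $A=T^3$. Every task has a visible level in $[T]$, a safe arm paying $0$, and $A$ risky arms. In an *ordinary* task all risky arms pay $-1$. The *special* task $(\ell,a)$ has level $\ell$ and differs only in that risky arm $a$ pays $1$. For $(\ell,a)\in[T]\times[A]$, let $\mathcal M_{(\ell,a)}$ contain this special task and the ordinary tasks of levels below $\ell$.

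In the multi-task protocol, all tasks below the highest level present are ordinary, and they play the safe arm. The tasks at the highest level are identical. They divide the risky arms among themselves and then play the best arm. The regret is at most $2(A+T)\le4N^{3/4}$. Also $T\sqrt N=N^{3/4}$.

In the meta-learning protocol, draw $(\ell,a)$ uniformly. Present the ordinary tasks of levels $1,\dots,\ell-1$, followed by copies of the special task. Let $p_t$ be the expected fraction of risky arms tried in task $t$ when the first $t$ tasks are ordinary, with levels $1,\dots,t$. If $t<\ell$, task $t$ costs at least $Ap_t$. If $t=\ell$, arm $a$ is missed with probability $1-p_t$, at a cost of at least $N=AT$. The expected regret is at least

$$\sum_{t\le T/2}\Big(\frac{T-t}{T}Ap_t+A(1-p_t)\Big)\ge\frac{AT}4=\frac N4 .\qquad\square$$

*Part (b).* Set

$$b=\lceil\log_2(8TN)\rceil,\qquad g=\lceil24\log N\rceil,\qquad\beta^2=4g(b+1)/N .$$

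For large $N$ we have $\beta\le1/2$. Index $d=2^b$ coordinates by $j\in\{\pm1\}^b$, and put $j_0=1$. The action set consists of all arms $\pm e_j$ and of $b+1$ *probes*. For $i=0,\dots,b$, probe $i$ has entry $\beta j_i$ at coordinate $j$. The set $\mathcal M_j$ contains the two tasks with weights $\pm e_j$ and standard Gaussian noise.

**Meta-learning.** Keep a list of discovered coordinates. On a new task, pull $e_j$ exactly $g$ times for each listed $j$. If some average exceeds $1/2$ in absolute value, commit to the corresponding signed arm. Otherwise pull each probe $\lceil g/\beta^2\rceil$ times, which takes at most $N/2$ rounds. Decode the sign and the coordinate from the signs of the averages. Add the coordinate to the list and commit.

Each test errs with probability at most $2e^{-g/8}\le2N^{-3}$. Until the first error, at most two tasks use the probes, and at most $2T+2(b+1)\le N$ tests are made. The expected regret is at most $4gT+2N+4=O(N)$. Also $T\sqrt N\le N$.

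**Multi-task learning.** Draw $j$ uniformly and give the tasks independent uniform signs. Consider the first $u=\lfloor1/(\beta^2\sqrt T)\rfloor$ rounds, noting that $1\le u\le N$ for large $N$. Let $E_j$ be the event that some task pulls $e_j$ or $-e_j$ in these rounds.

Let $\mathbb Q_j$ be the law of the record when the means of $\pm e_j$ are replaced by zero. This replacement does not change the probability of $E_j$. Let $\mathbb Q$ be the law when all rewards are pure noise. Averaged over $j$, we have $\mathbb Q(E_j)\le uT/d\le1/8$.

For each pull, let $\alpha$ be the $j$-th entry of the arm if it is a probe, and zero otherwise. Let $y$ be the reward. Summing over the pulls of task $t$, put $S_t=\sum\alpha y$ and $V_t=\sum\alpha^2$. Then

$$\frac{d\mathbb Q_j}{d\mathbb Q}=\prod_{t=1}^Te^{-V_t/2}\cosh S_t .$$

Under $\mathbb Q$, the increments of $S_t$ are conditionally centered Gaussians with variance at most $\beta^2$. Thus $\mathbb ES_t^2=\mathbb EV_t$, and induction on the rounds gives $\mathbb ES_t^4\le3u^2\beta^4$. Since $\log\cosh x\ge x^2/2-x^4/12$,

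$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_j)\le Tu^2\beta^4/4\le1/4 .$$

By Pinsker's inequality, $E_j$ has average probability at most $1/8+\sqrt{1/8}<1/2$. Outside $E_j$, each of the $uT$ pulls costs at least $1-\beta\ge1/2$. The expected regret is at least

$$\frac{uT}4\ge\frac{\sqrt T}{8\beta^2}\ge\frac{N\sqrt T}{C\log^2N}.\qquad\square$$
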